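\documentclass{elsarticle}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{eem}{Corollary A.1}

\newcommand{\norm}[1]{\left\| #1 \right\|_2}
\newcommand{\sub}[1]{n+\frac{#1}{S}}

\begin{document}

\begin{frontmatter}
\title{A short proof of the local error formula for Krylov recycling in exponential timestepping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A step of the exponential integrator ETD1 can be divided into $S$ substeps which share one Krylov subspace. Lord and Stone found the leading local error of this scheme, for a smooth nonlinearity and a Krylov error negligible at that order. They showed that its Euclidean norm decreases strictly with $S$, provided the time derivative of the nonlinearity is not orthogonal to the subspace. We give a short proof of both statements by summing the substeps and substituting into the sum twice. The proof also gives a remainder bound which is uniform in $S$. As in the original analysis, the system is fixed and the timestep is small. The local order of their corrector and, for subspaces of dimension at least three, their error formula for the exponential Euler method follow from the same calculation.
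\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $u$ solve the semilinear system
\begin{equation}
\frac{du}{dt} = g(t,u) \equiv Lu + F(t,u), \qquad u(t)\in\mathbb{R}^N, \quad L\in\mathbb{R}^{N\times N}.
\label{ode}
\end{equation}
Exponential integrators advance such a system using matrix functions of $L$; see \cite{CM} for exponential time differencing and \cite{HO} for a survey. The simplest of them, ETD1, takes an approximation $u_n$ at time $t_n$ to $u_n+p_{\Delta t}\,g_n$, where
$$
g_n\equiv g(t_n,u_n), \qquad p_\tau\equiv\tau\varphi_1(\tau L), \qquad \varphi_1(z)\equiv\sum_{k=0}^\infty\frac{z^k}{(k+1)!}.
$$
For large $N$ the product $p_{\Delta t}\,g_n$ is commonly approximated in a Krylov subspace \cite{Saad,HL}. Building the subspace is expensive, so it is attractive to use it more than once. For two half steps of the exponential Euler method (EEM) this idea is, to our knowledge, due to Carr, Moroney and Turner \cite{CMT}.

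Lord and Stone \cite{LS} recycle the subspace through any number $S$ of substeps of ETD1. Their main result, Corollary 3.6 together with Lemma 3.8 of \cite{LS}, assumes that $F$ is smooth and that the Krylov error is negligible at leading order. It gives the $\Delta t^2$ term of the local error explicitly. It also shows that the norm of this term decreases strictly with $S$ when $dF/dt$ is not orthogonal to the subspace.

The proof in \cite{LS}, which is the only one we know of, compares the substeps with one full ETD1 step. It establishes an addition formula for the Krylov approximations of $p_\tau$ (Lemma 3.2), finds a closed form for the deviation from ETD1 by induction (Lemma 3.3), and expands the deviation by a second induction (Lemma 3.4). The outcome is combined with the known local error of ETD1. Monotonicity is then deduced from a projector identity and a change of variables (Remark 3.7 and Lemma 3.8).

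We compare the substeps directly with the exact solution. Every substep applies the same matrix to a value of $g$, so the total increment is that matrix applied to a sum of values of $g$. Two substitutions into this sum give the error formula. The addition formula, the deviation with its two inductions, and the local error of ETD1 are not needed, and monotonicity is read off from one orthogonal splitting. The remainder bound comes out uniform in $S$, a dependence which is not tracked in \cite{LS}. Both proofs concern a fixed system and small $\Delta t$, with constants that may depend on $L$.

The tools are classical. Gaining an order with each substitution is the mechanism of Picard iteration and of the Taylor expansion of Runge--Kutta stages \cite{HNW}. The expansion of $F$ at the substeps and the use of Pythagoras' theorem both occur in \cite{LS}. Treating the Krylov approximation as part of the scheme to be expanded is the viewpoint of Tranquilli and Sandu \cite{TS}, who use B-series to analyse a different family of methods with one subspace per step. Similarly, Eirola and Koskela \cite{EK} regard a Krylov exponential step as a step for a projected system. Our proofs use no result from these papers.

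Section \ref{sec:krylov} records two expansions of the Krylov approximation. Section \ref{sec:recycle} states and proves the main theorem. Section \ref{sec:corrector} applies it to the corrector of \cite{LS}, and Section \ref{sec:example} shows why monotonicity of the full error requires a small timestep. EEM is treated in \ref{app:eem}.

\section{The Krylov approximation in ETD1}
\label{sec:krylov}

Let the columns of $V_m$ be an orthonormal basis of
$$
\mathcal{K}\equiv\operatorname{span}\{g_n,Lg_n,\ldots,L^{m-1}g_n\}.
$$
Put $H_m\equiv V_m^TLV_m$, and let $\pi\equiv V_mV_m^T$ be the orthogonal projector onto $\mathcal{K}$. The Krylov approximation of $p_\tau$ is
\begin{equation}
\tilde p_\tau\equiv\tau V_m\varphi_1(\tau H_m)V_m^T
=\tau\pi+\frac{\tau^2}{2}\pi L\pi+\frac{\tau^3}{6}(\pi L\pi)^2+\cdots .
\label{ptilde}
\end{equation}
(If $g_n=0$ we take $\pi=\tilde p_\tau=0$.) Assumption 3.1 of \cite{LS} asks that the Krylov error leave the second order term of the local error unchanged. In symbols it reads as follows.

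\begin{assumption}
\label{ass}
$\tilde p_\tau g_n-p_\tau g_n=o(\tau^2)$ as $\tau\to0$.
\end{assumption}

Since $\tilde p_\tau$ and $p_\tau$ are power series in $\tau$, we then have
\begin{equation}
\tilde p_\tau=\tau\pi+O(\tau^2), \qquad
\tilde p_\tau g_n=\tau g_n+\frac{\tau^2}{2}Lg_n+O(\tau^3).
\label{facts}
\end{equation}
The vector $\tilde p_\tau g_n$ lies in $\mathcal{K}$, hence so do its Taylor coefficients, and $\pi Lg_n=Lg_n$. Conversely, \eqref{ptilde} shows that $Lg_n\in\mathcal{K}$ implies Assumption \ref{ass}. The assumption therefore holds automatically when $m\geq2$.

In \cite{LS} the Krylov error also includes the error of a Pad\'e approximation to $\varphi_1(\tau H_m)$. This case is covered too. If $\varphi_1$ in the definition of $\tilde p_\tau$ is replaced by any function analytic at $0$ with value $1$ there, Assumption \ref{ass} still gives \eqref{facts} and $\pi Lg_n=Lg_n$. Sections \ref{sec:recycle} and \ref{sec:corrector} use nothing else about $\tilde p_\tau$.

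\section{Substeps in a recycled subspace}
\label{sec:recycle}

Let $S\geq1$ be an integer, and put $\delta t\equiv\Delta t/S$ and $\tau_j\equiv j\,\delta t$. The recycling scheme of \cite{LS} forms $V_m$ and $H_m$ once, from $g_n$, and computes
\begin{equation}
u_{\sub{k+1}}=u_{\sub{k}}+\tilde p_{\delta t}\,g_{\sub{k}}, \qquad 0\leq k<S,
\label{scheme}
\end{equation}
where $g_{\sub{k}}\equiv g(t_n+\tau_k,u_{\sub{k}})$. We define $F_{\sub{k}}$ in the same way.

\subsection{The local error and its dependence on $S$}

To study the local error, let $u$ be the solution of \eqref{ode} with $u(t_n)=u_n$, and write
$$
F'\equiv\frac{d}{dt}F(t,u(t))\Big|_{t=t_n}
=\frac{\partial F}{\partial t}(t_n,u_n)+\frac{\partial F}{\partial u}(t_n,u_n)\,g_n .
$$
From now on $O(x)$ denotes a quantity of norm at most $Cx$ for $0<\Delta t\leq\Delta t_0$. The positive constants $C$ and $\Delta t_0$ may depend on the system, the starting point and the Krylov approximation, but not on $\Delta t$, $S$ or the substep index.

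\begin{theorem}[Lord and Stone, with a remainder uniform in $S$]
\label{main}
Let $F$ be $C^2$ near $(t_n,u_n)$ and let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(a)] For all $S\geq1$ and $1\leq j\leq S$,
\begin{equation}
u(t_n+\tau_j)-u_{\sub{j}}=\frac{\tau_j^2}{2}\left(I-\frac{j-1}{j}\,\pi\right)F'+O(\tau_j^3).
\label{error}
\end{equation}
In particular the local error $E_S\equiv u(t_n+\Delta t)-u_{n+1}$ satisfies
$$
E_S=\frac{\Delta t^2}{2}\,e_S+O(\Delta t^3), \qquad e_S\equiv\left(I-\frac{S-1}{S}\,\pi\right)F'.
$$
\item[(b)] If $\pi F'\neq0$ and $S_2>S_1\geq1$, then $\norm{e_{S_2}}<\norm{e_{S_1}}$. Moreover $\norm{E_{S_2}}<\norm{E_{S_1}}$ for all $\Delta t>0$ below a threshold which may depend on $S_1$ and $S_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Summing \eqref{scheme} gives
\begin{equation}
u_{\sub{j}}=u_n+\tilde p_{\delta t}\sum_{k=0}^{j-1}g_{\sub{k}}.
\label{sum}
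\end{equation}
On a small closed ball about $(t_n,u_n)$, the function $g$ and its first two derivatives are bounded. A substep starting in this ball moves $(t,u)$ by $O(\delta t)$, and $S\,\delta t=\Delta t$. So for small $\Delta t$ no substep leaves the ball, and $u_{\sub{k}}=u_n+O(\tau_k)$.

It follows that $g_{\sub{k}}=g_n+O(\tau_k)$. Substituting this into \eqref{sum} and using \eqref{facts}, we get
\begin{equation}
u_{\sub{j}}=u_n+\tau_jg_n+O(\tau_j^2), \qquad 0\leq j\leq S.
\label{first}
\end{equation}
Taylor's theorem now gives $g_{\sub{k}}=g_n+\tau_k(Lg_n+F')+O(\tau_k^2)$. Substituting into \eqref{sum} a second time,
\begin{align*}
u_{\sub{j}}
&=u_n+\tilde p_{\delta t}\left(jg_n+\frac{j(j-1)}{2}\,\delta t\,(Lg_n+F')+O(j\tau_j^2)\right)\\
&=u_n+\tau_jg_n+\frac{j+j(j-1)}{2}\,\delta t^2Lg_n+\frac{j(j-1)}{2}\,\delta t^2\,\pi F'+O(\tau_j^3).
\end{align*}
Here we used \eqref{facts} and $\pi Lg_n=Lg_n$. The discarded terms have orders $j\,\delta t^3$, $j^2\delta t^3$ and $j^3\delta t^3$, each at most $\tau_j^3$. The exact solution is $C^3$, with
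$$
u(t_n+\tau_j)=u_n+\tau_jg_n+\frac{j^2}{2}\,\delta t^2(Lg_n+F')+O(\tau_j^3).
$$
On subtracting, the terms in $Lg_n$ cancel and \eqref{error} remains.

(b) The splitting $e_S=(I-\pi)F'+S^{-1}\pi F'$ is orthogonal, so
$$
\norm{e_S}^2=\norm{(I-\pi)F'}^2+S^{-2}\norm{\pi F'}^2 .
$$
This decreases strictly with $S$ when $\pi F'\neq0$. The last claim follows because $2E_S/\Delta t^2\to e_S$ as $\Delta t\to0$.
\end{proof}

For fixed $S$ the remainder in \eqref{error} is $O(\delta t^3)$, so (a) contains Corollary 3.6 of \cite{LS}. Part (b) is their Lemma 3.8. That lemma is phrased in terms of $E_S$, but its proof and the surrounding text concern the leading term, and Section \ref{sec:example} shows that it must be read asymptotically.

Because the remainder is uniform in $S$, we also have
$$
E_S=\frac{\Delta t^2}{2}(I-\pi)F'+O\!\left(\frac{\Delta t^2}{S}+\Delta t^3\right).
$$
Thus the diminishing returns for large $S$, deduced in \cite{LS} from the leading term, hold for the local error itself up to $O(\Delta t^3)$.

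\section{The corrector for two substeps}
\label{sec:corrector}

For $S=2$, Lord and Stone add a correction to the result of \eqref{scheme}:
\begin{equation}
u^{(c)}_{n+1}\equiv u_{n+1}+\Delta t\left(\alpha F_n+\beta F_{n+\frac12}+\gamma F_{n+1}\right)
-\frac{\Delta t}{2}\,\pi\left(F_{n+\frac12}-F_n\right).
\label{corrector}
\end{equation}
Their weights are $(\alpha,\beta,\gamma)=(-\frac56,\frac23,\frac16)$. These satisfy the conditions of the next result, which is also from \cite{LS}.

\begin{corollary}
Under the hypotheses of Theorem \ref{main}, if $\alpha+\beta+\gamma=0$ and $\frac{\beta}{2}+\gamma=\frac12$, then $u(t_n+\Delta t)-u^{(c)}_{n+1}=O(\Delta t^3)$.
\end{corollary}

\begin{proof}
By \eqref{first} and Taylor's theorem, $F_{n+\frac k2}=F_n+\frac{k\Delta t}{2}F'+O(\Delta t^2)$ for $k=1,2$. Hence \eqref{corrector} gives
$$
u^{(c)}_{n+1}-u_{n+1}=\frac{\Delta t^2}{2}F'-\frac{\Delta t^2}{4}\,\pi F'+O(\Delta t^3).
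$$
By Theorem \ref{main}(a) this equals $E_2+O(\Delta t^3)$.
\end{proof}

\section{A scalar example}
\label{sec:example}

Take $N=m=1$, $L=0$, $t_n=0$, $u_n=0$ and $F(t,u)=1+2t-3t^2$. Then $\pi=1$, $F'=2$ and $\tilde p_\tau=p_\tau=\tau$, so there is no Krylov error. The scheme \eqref{scheme} is the left Riemann sum for the integral of $F$, and
$$
E_S=\frac{\Delta t^2}{S}-\frac{3S-1}{2S^2}\,\Delta t^3 .
$$
This agrees with Theorem \ref{main}(a). At $\Delta t=1$, however, $E_1=0$ and $E_2=-\frac18$. The restriction to small $\Delta t$ in Theorem \ref{main}(b) therefore cannot be removed.

\section{Conclusions}

For a $C^2$ nonlinearity and under Assumption \ref{ass}, the local error formula of Lord and Stone follows from the summed scheme \eqref{sum} and Taylor's theorem, with a remainder uniform in $S$. Recycling divides the component of the leading error in $\mathcal{K}$ by $S$ and leaves the orthogonal component unchanged, which accounts for the monotonicity. We have not addressed bounds that are uniform in the stiffness of $L$.

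\appendix
\section{Recycled substeps for EEM}
\label{app:eem}

For an autonomous system $du/dt=g(u)$, the recycled EEM scheme is \eqref{scheme} with $L=J\equiv Dg(u_n)$ and $F(u)=g(u)-Ju$. Here $\tilde p_\tau$ is given exactly by \eqref{ptilde}. A third substitution into \eqref{sum} recovers the error formula from the appendix of \cite{LS}, again uniformly in $S$. Write $B\equiv D^2g(u_n)(g_n,g_n)$.

\begin{eem}
Let $g$ be $C^3$ near $u_n$, and suppose that $Jg_n$ and $J^2g_n$ lie in $\mathcal{K}$, as they do when $m\geq3$. Then
$$
u(t_n+\Delta t)-u_{n+1}=\frac{\Delta t^3}{6}\left(I-\frac{(S-1)(2S-1)}{2S^2}\,\pi\right)B+O(\Delta t^4).
$$
\end{eem}

\begin{proof}
The solution is $C^4$, and its first three derivatives at $t_n$ are $g_n$, $Jg_n$ and $J^2g_n+B$. Assumption \ref{ass} holds and $F'=0$, so Theorem \ref{main}(a) gives $u_{\sub{k}}=u(t_n+\tau_k)+O(\Delta t^3)$. Hence
$$
g_{\sub{k}}=u'(t_n+\tau_k)+O(\Delta t^3)
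=g_n+\tau_kJg_n+\frac{\tau_k^2}{2}\left(J^2g_n+B\right)+O(\Delta t^3).
$$
Multiply by the series \eqref{ptilde}. Since $\pi$ fixes $g_n$, $Jg_n$ and $J^2g_n$,
\begin{align*}
\tilde p_{\delta t}\,g_{\sub{k}}
={}&\delta t\,g_n+\frac{2k+1}{2}\,\delta t^2Jg_n+\frac{3k^2+3k+1}{6}\,\delta t^3J^2g_n\\
&+\frac{k^2}{2}\,\delta t^3\,\pi B+O(\delta t\,\Delta t^3).
\end{align*}
Summing over $0\leq k<S$ as in \eqref{sum},
\begin{align*}
u_{n+1}={}&u_n+\Delta t\,g_n+\frac{\Delta t^2}{2}Jg_n+\frac{\Delta t^3}{6}J^2g_n\\
&+\frac{S(S-1)(2S-1)}{12}\,\delta t^3\,\pi B+O(\Delta t^4).
\end{align*}
Subtracting this from the Taylor expansion of $u(t_n+\Delta t)$ gives the result.
\end{proof}

\end{document}
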